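# Universal Online Learning with Hidden Time-Varying Curvature from One Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which each loss has its own strong convexity coefficient $\lambda_t\ge0$, and no coefficient is ever revealed. Existing universal algorithms adapt to a curvature shared by all rounds, whereas adaptive gradient descent exploits varying curvature but must be told it. We show that this information is unnecessary. For Lipschitz losses fixed in advance on a bounded domain, a randomized algorithm that sees one gradient per round, at the point it plays, matches the guarantee of the informed learner in expectation. The price is a dimension-free factor $\mathcal O(\log^{11}T)$, and the result holds for all curvature sequences simultaneously. If the losses are smooth with a known constant, the gradient norms in the bound are replaced by gradient variations. We also prove that randomization and some logarithmic loss are both necessary. The key step shows that a slow gradient learner, compared with a fast one, retains past curvature at a cost paid by the negative Bregman term from linearization.

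## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a convex set $\mathcal X$ of diameter $D$ in each of $T$ rounds and pays a convex loss $f_t(x_t)$. We consider *one-gradient feedback*, in which the learner observes only $\nabla f_t(x_t)$, of norm at most $G$. Its regret against $u\in\mathcal X$ is

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).\tag{1.1}$$

Curvature determines the attainable rate. It is $\mathcal O(\sqrt T)$ for convex losses [Zinkevich, 2003] and $\mathcal O(\frac1\lambda\log T)$ for $\lambda$-strongly convex losses [Hazan et al., 2007]. Two lines of work avoid choosing between these cases in advance.

**Curvature That Varies but Is Revealed.** Bartlett et al. [2007] let each $f_t$ be $\lambda_t$-strongly convex and give $\lambda_t$ to the learner. With $\lambda_{1:t}=\sum_{s\le t}\lambda_s$ and $\delta_t=G$, their regret is of order

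$$B_T=\inf_{\mu>0}\Big\{\mu D^2+\sum_{t=1}^T\frac{\delta_t^2}{\mu+\lambda_{1:t}}\Big\}.\tag{1.2}$$

In this bound, curvature met once lowers the cost of every later round, even a linear one.

**Curvature That Is Hidden but Fixed.** Universal algorithms need no curvature information [van Erven and Koolen, 2016, Wang et al., 2019, Zhang et al., 2022]. Yan et al. [2024] obtain $\mathcal O(\sqrt{V_T})$ and $\mathcal O(\frac1\lambda\log V_T)$ regret for smooth losses from one gradient per round, up to $\log\log T$ factors. Here $V_T=\sum_{t\ge2}\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ is the gradient variation of Chiang et al. [2012]. See Zhao et al. [2025] and Yu and Zhao [2026] for later developments.

These guarantees require all losses to lie in one class. Interval regret bounds [Zhang et al., 2021, Xie et al., 2026] treat each stretch of time separately. Kamijima and Ito [2024] allow $k$ merely convex rounds at a cost of $\tilde{\mathcal O}(\sqrt k)$. Neither approach carries curvature forward in time.

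The difference is large. Suppose that the first $T/2$ losses are $1$-strongly convex and the rest are linear. Then $B_T=\mathcal O(\log T)$, but the universal guarantees are of order $\sqrt T$. We ask whether one gradient per round suffices to attain (1.2) for every hidden sequence $(\lambda_t)$.

**Table 1:** Comparison with earlier guarantees. The last column refers to the example above. Iterated logarithms and additive terms independent of the loss sequence are omitted.

| Work | Curvature | Revealed? | Regret bound | Example |
|---|---|---|---|---|
| Bartlett et al. [2007] | arbitrary | yes | $B_T$ with $\delta_t=G$ | $\log T$ |
| Yan et al. [2024] | common to all rounds | no | $\sqrt{V_T}$ or $\frac1\lambda\log V_T$ | $\sqrt T$ |
| Kamijima and Ito [2024] | common to all but $k$ | no | $\tilde{\mathcal O}(\frac1\lambda+\sqrt k)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| **This paper** (in expectation) | arbitrary | no | $\tilde{\mathcal O}(B_T)$ | $\operatorname{polylog}T$ |

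**Results.** The answer is positive when the losses are fixed in advance.

- Our algorithm has expected regret $\mathcal O(\log^{11}T)(B_T+GD)$ without smoothness. For $L$-smooth losses with $L$ known, we may take $\delta_t=\|\nabla f_t(u)-\nabla f_{t-1}(u)\|$, at an extra cost of $\tilde{\mathcal O}(LD^2)$ (Theorem 1).
- For independent random losses, only the expected losses need to be curved (Theorem 2).
- Every *deterministic* one-gradient algorithm has regret $\Omega(\sqrt T)$ on some one-dimensional sequence with $B_T=\mathcal O(T^{3/8})$ (Theorem 3).
- In dimension at least $T^4$, every one-gradient algorithm with convex regret $o(\sqrt{T\log T})$ has regret $T^{1/2-o(1)}$ on an instance of the example above (Theorem 4).

Thus exact optimality on convex losses, as in Yan et al. [2024], is incompatible with our goal. We have not optimized the exponent $11$, and we do not treat exp-concavity.

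**Techniques.** Yan et al. [2024] use the negative Bregman term from linearization to bound gradient variation without requiring stable iterates. This suits our algorithm, which jumps at random between base learners. We give the same term a second use: it bounds how far a slow learner can be from the comparator once enough curvature has accumulated. Slow learners therefore serve as a memory, from which a fast learner can be restarted.

Several ingredients are borrowed:

- optimistic gradient steps [Chiang et al., 2012, Rakhlin and Sridharan, 2013];
- sampling base learners with importance weights [Agarwal et al., 2017];
- enlarging the step after a gain [Streeter and McMahan, 2012];
- recentering on past iterates to exploit curvature [Cutkosky and Orabona, 2018];
- a consistency test in the style of Lepski [1990].

**Organization.** Section 2 fixes the setting, and Section 3 gives the algorithm and main theorem. Section 4 contains consequences and lower bounds, and Section 5 concludes. Proofs are in the appendices.

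## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $a_{1:t}=\sum_{s\le t}a_s$. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ hides powers of $\log T$. We write $\nabla f_t$ for a fixed choice of subgradient, and
$$\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter $D>0$. The losses are convex on $\mathbb R^d$, are fixed before play, and satisfy $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

We treat two regimes together, for a fixed comparator $u\in\mathcal X$.

- *Smooth regime.* Each $f_t$ is $L$-smooth on $\mathbb R^d$. We set $\delta_1=G$ and $\delta_t=\|\nabla f_t(u)-\nabla f_{t-1}(u)\|$ for $t\ge2$.
- *Non-smooth regime.* Nothing further is assumed. We set $L=0$ and $\delta_t=2G$.

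The learner knows the regime and $T\ge2$, $G$, $D$, $L$. In the smooth regime we use the inequality [Nesterov, 2018, Theorem 2.1.5]

$$\|\nabla f_t(x)-\nabla f_t(u)\|^2\le2L\,\mathcal D_{f_t}(u,x).\tag{2.1}$$

**Definition 1.** A *curvature profile* for $u$ is a sequence of numbers $\lambda_t\in[0,8G/D]$ and $\gamma_t\ge0$ such that

$$\mathcal D_{f_t}(u,x)\ge\frac{\lambda_t}2\|u-x\|^2-\gamma_t\qquad\text{for all }x\in\mathcal X.\tag{2.2}$$

A loss that is $\lambda_t$-strongly convex on $\mathcal X$ satisfies (2.2) with $\gamma_t=0$. The cap on $\lambda_t$ is then automatic, because $\mathcal D_{f_t}(u,x)\le2G\|u-x\|$ and some $x$ has $\|u-x\|\ge D/2$.

### 2.2 A Sampled Ensemble

Base learner $i$ has a state $z_i$, a step size $1/\Lambda_i$, and a probability $p_i$ of being played. Its *weight* is $\theta_i=p_i\Lambda_i$. Given the previous gradient $m$, each learner proposes a point $y_i$. We draw $i_t\sim p$, play $x_t=y_{i_t}$, observe $g_t=\nabla f_t(x_t)$, and update:

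$$y_i=\Pi\Big[z_i-\frac m{\Lambda_i}\Big],\qquad z_i^+=y_i-\mathbf 1\{i=i_t\}\frac{g_t-m}{\theta_i}.\tag{2.3}$$

In expectation, every learner takes an optimistic step with the gradient at its own proposal.

## 3 Our Approach

### 3.1 Overall Algorithm

Let $C$ be a sufficiently large absolute constant, and put

$$\ell=\lceil\log_2T\rceil,\quad\varepsilon=\frac1{C\ell^3},\quad M=C\ell^2,\quad K=C^2\ell^7,\quad\Lambda_k=2^k\cdot\frac{128(L+G/D)}\varepsilon .$$

There are *memory learners* $k=0,\dots,\ell$ and one *main learner*, indexed by $\circ$. Time is divided into phases, each with a level $j$. The main learner and the memory learners $k>j$ are *active*, and the others are frozen. The algorithm also keeps a budget $W$ for squared prediction errors. We always write $R=W/\Lambda_j$.

> **Algorithm 1**
>
> **Initialize** $z_0=\dots=z_\ell\in\mathcal X$, $j=0$, $m=0$, and $W=W_0:=\Lambda_0^2D^2$.
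>
> **At the start of a phase**, set $c=z_j$, $z_\circ=c$, $\Lambda_\circ=\varepsilon\Lambda_j$, and $\theta_k=\varepsilon\Lambda_0$ for $k>j$.
>
> **In round $t$:**
>
> 1. For $k>j$, set $\theta_k\leftarrow\max\{\theta_k,\min\{\Lambda_\circ,\,MR/\|z_k-c\|^2\}\}$, where $MR/0=\infty$, and set $p_k=\theta_k/\Lambda_k$. Set $p_\circ=1-\sum_{k>j}p_k$ and $\theta_\circ=p_\circ\Lambda_\circ$.
> 2. Play, and update the active learners, by (2.3).
> 3. Set $e_t=\|g_t-m\|^2$ in the smooth regime and $e_t=4G^2$ otherwise. Set $m\leftarrow g_t$. Compute the *spread* $S=\sum_{i\text{ active}}\theta_i\|z_i-c\|^2$ of the updated states.
> 4. If $e_{1:t}\ge W$, or $S\ge KR$, or $t=T$, end the phase and project every $z_k$ onto $\mathcal X$. If the phase ends and $t<T$:
>    - (a) If $e_{1:t}\ge W$, test whether $\Lambda_j\|z_{j+1}-z_j\|^2\le KR$, and if so increase $j$ by one. In either case, then double $W$.
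>    - (b) Otherwise, decrease $j$ by one.

Each round uses one gradient and $\mathcal O(\log T)$ projections. The algorithm never estimates $\lambda_t$.

### 3.2 Analysis of a Slow Learner against a Fast One

Fix a round, let $\mathbb E_t$ be expectation given the past, and put $\bar e_t=\mathbb E_te_t$. The vector $n_i=\Lambda_i(z_i-y_i)-m$ lies in the normal cone of $\mathcal X$ at $y_i$. Hence $\tilde g_i=\nabla f_t(y_i)+n_i$ is a subgradient at $y_i$ of $f_t$ restricted to $\mathcal X$, and

$$\Delta_i:=f_t(u)-f_t(y_i)-\langle\tilde g_i,u-y_i\rangle\ \ge\ \mathcal D_{f_t}(u,y_i)\ \ge\ 0 .$$

These gaps enter the regret with a negative sign.

**Lemma 1.** *In every round, with sums taken over the active learners,*
$$\mathbb E_tf_t(x_t)-f_t(u)\le\sum_i\frac{\theta_i}2\Big(\|z_i-u\|^2-\mathbb E_t\|z_i^+-u\|^2\Big)+\frac{4\bar e_t}{\Lambda_\circ}-\frac12\sum_ip_i\Delta_i .$$

Starting a phase at $c$ therefore costs about $\Lambda_\circ\|c-u\|^2$. To use a small step, we need a center close to $u$. A slow learner need not stay close to $u$, since linear losses push it around. However, they push the main learner too, and this common drift cancels in

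$$A=\Lambda_k(z_k-u)-\Lambda_\circ(z_\circ-u),\qquad Y=\|A\|^2/\Lambda_k.\tag{3.1}$$

What remains is governed by convexity. The definition of $\Delta_i$ gives

$$\langle\tilde g_k-\tilde g_\circ,y_k-u\rangle=\Delta_k-\Delta_\circ+\big[f_t(y_k)-f_t(y_\circ)-\langle\tilde g_\circ,y_k-y_\circ\rangle\big]\ge\Delta_k-\Delta_\circ.\tag{3.2}$$

**Lemma 2.** *For an active memory learner $k$, the value $Y^+$ of (3.1) after the update satisfies*
$$\mathbb E_tY^+\le\Big(1-\frac{\lambda_t}{8\Lambda_k}\Big)Y+4\Delta_\circ+2\gamma_t+\frac{6\bar e_t}{\theta_k}.$$

Curved rounds contract $Y$, whenever they occur. Apart from sampling noise and the slack $\gamma_t$, any increase of $Y$ is bounded by a multiple of the gap that Lemma 1 subtracts from the regret.

### 3.3 Analysis of the Cost of Exploration

Playing memory learner $k$ costs about $\theta_k\|z_k-c\|^2$ per phase, while its sampling noise is proportional to $1/\theta_k$. Step 1 balances the two. A distant learner is sampled rarely, so its cost stays near $MR$ and its noise is a small fraction of its own squared distance. It is sampled more often as it approaches the center.

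The cost scale $R$ is unknown, and it doubles in two situations. In Step 4(b), the spread is large, and the spread is another negative term in the regret. In Step 4(a), two neighboring memories disagree. Then either too little curvature has accumulated, so that $R$ is justified by (1.2), or Lemma 2 charges the disagreement to the negative terms.

### 3.4 Universal Regret Guarantee

**Theorem 1.** *Under Assumption 1, in either regime, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\mathcal O(\log^{11}T)\,\big(B_T+GD+LD^2\big)+\gamma_{1:T}$$
*for every $u\in\mathcal X$ and every curvature profile for $u$. Here $B_T$ is defined by (1.2), and the hidden constant is absolute.*

The proof is in Appendix A.

## 4 Implication, Application, and Discussion

### 4.1 Implication for Intermittent and Higher-Order Curvature

Treat $G$, $D$ and $L$ as constants. Theorem 1 gives the following expected regret bounds without retuning.

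- For smooth convex losses, take $\lambda_t=0$. The regret is $\tilde{\mathcal O}(1+\sqrt{V_T})$.
- Suppose $\gamma_t=0$ and $\lambda_{1:t}\ge\lambda t$ for all $t\ge t_0$, where $t_0\ge1$. Taking $\mu=\sqrt{t_0}$ gives $\tilde{\mathcal O}(\sqrt{t_0}+1/\lambda)$. Only the running average of the curvature matters, and most losses may be linear.
- Suppose $\mathcal D_{f_t}(u,x)\ge\beta\|u-x\|^q$ for constants $\beta>0$ and $q>2$. Then (2.2) holds with $\lambda_t=\lambda$ and $\gamma_t=\mathcal O(\lambda^{q/(q-2)})$. Optimizing $\lambda$ gives $\tilde{\mathcal O}(T^{(q-2)/(2q-2)})$.

### 4.2 Application to the Stochastically Extended Adversarial Model

In the model of Sachs et al. [2022], $f_t$ is drawn from a distribution that may change with time. Write $F_t=\mathbb Ef_t$ and $\sigma_t^2=\mathbb E\|\nabla f_t(u)-\nabla F_t(u)\|^2$.

**Theorem 2.** *Let $f_1,\dots,f_T$ be independent, with distributions fixed in advance. Suppose that every realization satisfies Assumption 1 and, in the smooth regime, is $L$-smooth. If each $F_t$ is $\lambda_t$-strongly convex on $\mathcal X$, then the bound of Theorem 1 holds for every fixed $u$, with $\gamma_t=0$. In the smooth regime, $\delta_t^2$ is replaced for $t\ge2$ by*
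$$\sigma_t^2+\sigma_{t-1}^2+\|\nabla F_t(u)-\nabla F_{t-1}(u)\|^2 .$$

An example is least squares with bounded data and a drifting design. No individual loss is strongly convex when $d>1$, but $\lambda_t$ can be taken as the smallest eigenvalue of the current second-moment matrix.

### 4.3 Discussion on Randomization and Logarithmic Factors

The next two theorems explain why Algorithm 1 differs from earlier universal methods. Their bounds on $B_T$ hold even with $\delta_t=2G$.

**Theorem 3.** *Let $\mathcal X=[-1,1]$ and let $T$ be sufficiently large. For every deterministic one-gradient algorithm, there are $1$-smooth losses with $G=3$ and strong convexity coefficients $\lambda_t\in\{0,1\}$ such that*
$$B_T=\mathcal O(T^{3/8})\qquad\text{and}\qquad\max_u\mathrm{Reg}_T(u)\ge\sqrt T/800 .$$

**Theorem 4.** *Let $T$ be even and let $\mathcal X$ be the unit ball in dimension $d\ge T^4$. Suppose that a possibly randomized one-gradient algorithm has expected regret at most $H=o(\sqrt{T\log T})$ on all convex, $1$-smooth sequences with $G=1$. Then its expected regret is at least $T^{1/2-o(1)}$ on some sequence whose first half is $\frac12\|x\|^2$ and whose second half is linear. This sequence has $B_T=\mathcal O(\log T)$.*

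Both theorems apply to the algorithm of Yan et al. [2024]. Theorem 4 also shows that the factor $\log^{11}T$ in Theorem 1 cannot be replaced by $o(\sqrt{\log T})$.

## 5 Conclusion

For losses fixed in advance, one gradient per round suffices to exploit an arbitrary hidden curvature sequence, in expectation and up to a polylogarithmic factor. This requires randomization and rules out exact optimality on convex losses. Two questions remain open here: the best power of $\log T$, which lies between $1/2$ and $11$, and the corresponding result for time-varying exp-concavity.

## A Proofs for Section 3

Constants hidden by $\lesssim$ do not depend on $C$. Quantities such as $j$, $W$, $R$ and $c$ refer to the current round or phase.

### A.1 Invariants

**(I1) Phases.** We have $e_t\le4G^2\le W_0/2$. By induction, in round $t$,
$$e_{1:t-1}<W\le W_0+2e_{1:t-1}.$$
Since $e_{1:T}\le2^{\ell-1}W_0$, the budget doubles at most $\ell$ times. Hence $z_{j+1}$ exists whenever Step 4(a) needs it. The rounds that share a value of $W$ have $\sum e_t\le2W$, so $\sum_te_t/W\le4\ell$ over the whole run. The scale $R$ never decreases.

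**(I2) Weights.** We have $\sum_{k>j}p_k\le\varepsilon$, so $p_\circ\ge1/2$. Every active learner satisfies
$$64(L+G/D)\le\theta_i\le\Lambda_\circ .$$
By (2.3), all states stay within distance $D$ of $\mathcal X$. Centers and frozen states lie in $\mathcal X$.

At level $0$, the spread is at most $4(\ell+1)\varepsilon\Lambda_0D^2<KR$, so the level never becomes negative. Step 4(b) thus occurs at most $\ell$ times, and there are at most $2\ell+1$ phases.

**(I3) Distances within a phase.** In the first round of a phase, and whenever $\theta_k$ increases, $\theta_k\|z_k-c\|^2\le MR$. The weight $\theta_\circ$ does not increase within a phase, and the phase continues only while $S<KR$. So after Step 1, every active learner has
$$\theta_i\|z_i-c\|^2\le KR .$$
Moreover, $\|y_i-c\|\le\|z_i-c\|+G/\Lambda_i$ and $G^2\le\varepsilon W=R\Lambda_\circ$. It follows that

$$\theta_i\|z_i^+-c\|\le4\sqrt{KR\Lambda_\circ},\qquad\Lambda_j\|y_\circ-c\|^2\lesssim KR/\varepsilon.\tag{A.1}$$

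**(I4) Frozen learners.** For $k<j$, the points $z_k$ and $z_{k+1}$ have not moved since they last passed the test in Step 4(a). Hence $\Lambda_k\|z_{k+1}-z_k\|^2\le KR$. Summing a geometric series and using (A.1) gives, for $k\le j$,

$$\Lambda_k\|z_k-c\|^2\le12KR,\qquad\Lambda_k\|z_k-y_\circ\|^2\lesssim KR/\varepsilon.\tag{A.2}$$

**(I5) Prediction err.** For every active $i$,

$$\|\nabla f_t(y_\circ)-m\|^2\le2\bar e_t,\qquad\|\nabla f_t(y_i)-m\|^2\le4\bar e_t+8L(\Delta_i+\Delta_\circ),\tag{A.3}$$

$$e_t\le3\delta_t^2+6L\big(\mathcal D_{f_t}(u,x_t)+\mathcal D_{f_{t-1}}(u,x_{t-1})\big),\tag{A.4}$$

where the last term is omitted for $t=1$. These bounds are immediate in the non-smooth regime.

In the smooth regime, the first follows from $p_\circ\ge1/2$. The second follows from the first and (2.1), comparing $\nabla f_t(y_i)$ and $\nabla f_t(y_\circ)$ with $\nabla f_t(u)$. For (A.4), insert $\nabla f_t(u)$ and $\nabla f_{t-1}(u)$ and apply (2.1), as in Yan et al. [2024].

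### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $m+n_i=\Lambda_i(z_i-y_i)$,
$$\langle m+n_i,y_i-u\rangle\le\tfrac{\Lambda_i}2\big(\|z_i-u\|^2-\|y_i-u\|^2\big).$$
Expanding the square in (2.3) gives
$$\langle\nabla f_t(y_i)-m,y_i-u\rangle=\tfrac{\Lambda_i}2\big(\|y_i-u\|^2-\mathbb E_t\|z_i^+-u\|^2\big)+\frac{\|\nabla f_t(y_i)-m\|^2}{2\theta_i}.$$
The two left-hand sides add up to $f_t(y_i)-f_t(u)+\Delta_i$. Multiply by $p_i$ and sum over $i$. By (A.3), (I2) and $\sum_i1/\Lambda_i\le2/\Lambda_\circ$, the resulting error term is
$$\sum_i\frac{\|\nabla f_t(y_i)-m\|^2}{2\Lambda_i}\le\frac{4\bar e_t}{\Lambda_\circ}+\sum_i\frac{4L}{\theta_i}p_i\Delta_i+\frac{8L}{\Lambda_\circ}\Delta_\circ\le\frac{4\bar e_t}{\Lambda_\circ}+\frac12\sum_ip_i\Delta_i.\qquad\square$$

*Proof of Lemma 2.* Let $A'$ be the vector in (3.1) with states replaced by proposals. Put $\xi_i=\mathbf 1\{i=i_t\}(g_t-m)/p_i$. Then
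$$A'=A-(n_k-n_\circ),\qquad A^+=A'-(\xi_k-\xi_\circ).$$
Since $\mathbb E_t\xi_i=\nabla f_t(y_i)-m$,
$$\mathbb E_t\|A^+\|^2=\|A\|^2-\|A-A'\|^2-2\langle\tilde g_k-\tilde g_\circ,A'\rangle+\mathbb E_t\|\xi_k-\xi_\circ\|^2 .$$

Write $A'=(\Lambda_k-\Lambda_\circ)(y_k-u)+\Lambda_\circ(y_k-y_\circ)$. By (3.2) and monotonicity of subgradients, the inner product is at least $(\Lambda_k-\Lambda_\circ)(\Delta_k-\Delta_\circ)$.

At most one of $\xi_k,\xi_\circ$ is nonzero, and $p_\circ\ge p_k$. So (A.3) gives
$$\frac{\mathbb E_t\|\xi_k-\xi_\circ\|^2}{\Lambda_k}\le\frac{6\bar e_t+8L(\Delta_k+\Delta_\circ)}{\theta_k}.$$
Using $\Lambda_\circ\le\Lambda_k/4$ and $\theta_k\ge64L$, we obtain

$$\mathbb E_tY^+\le Y-\frac{\|A-A'\|^2}{\Lambda_k}-\Delta_k+3\Delta_\circ+\frac{6\bar e_t}{\theta_k}.\tag{A.5}$$

Next, $\|A\|^2\le2\|A-A'\|^2+4\Lambda_k^2(\|y_k-u\|^2+\|y_\circ-u\|^2)$. By (2.2) and $\lambda_t\le\Lambda_k$,
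$$\frac{\lambda_t}{8\Lambda_k}Y\le\frac{\|A-A'\|^2}{\Lambda_k}+\Delta_k+\Delta_\circ+2\gamma_t .$$
Adding this to (A.5) proves the lemma. $\square$

### A.3 Proof of Theorem 1

Fix $\mu\ge\ell K\Lambda_0$. Call level $k$ *mature at time $t$* if
$$\Lambda_k\le\mu\qquad\text{or}\qquad\lambda_{1:t-1}\ge20\ell\Lambda_k .$$
Maturity is deterministic, persists in time, and passes to lower levels. Level $0$ is always mature. Define
$$\hat B=\frac{W_0}\mu+\sum_{t=1}^T\frac{e_t}{\mu+\lambda_{1:t}}.$$
If $k$ is immature at time $t$, then $\mu+\lambda_{1:s}\le21\ell\Lambda_k$ for all $s<t$. By (I1), every budget used up to round $t$ then satisfies

$$W/\Lambda_k\le42\,\ell\hat B.\tag{A.6}$$

A *boundary* is the start of a phase or the time $T+1$. Write $P_k=\Lambda_k\|z_k-u\|^2$, and let $R_T$ be the scale in the last phase. With $S$ evaluated at the end of each phase, define

$$\Phi=\mathbb E\sum_t\sum_ip_i\Delta_i,\qquad\bar S=\mathbb E\sum_{\text{phases}}S,\qquad Q=\mathbb E\sum_{\text{boundaries }\tau}\ \sum_{k\text{ mature at }\tau}P_k(\tau),$$

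$$\Psi=\Phi+\bar S+\gamma_{1:T}+\mu D^2+\frac\ell\varepsilon\,\mathbb ER_T+\frac{K\ell}\varepsilon\,\mathbb E\hat B .$$

All of these are finite. We will show that the positive terms in the regret total $\mathcal O(\Psi/C)$.

**Regret Decomposition.** Consider a phase consisting of rounds $a,\dots,b$, and put
$$U=\|c-u\|,\qquad\chi=\min\big\{\Lambda_\circ U^2,\ \sqrt{KR\Lambda_\circ}\,U\big\}.$$
Fix one active learner, with state $z_t$ and weight $\theta_t$ in round $t$. Let $z_{b+1}$ be its state before the final projection, set $\theta_{a-1}=0$, and put
$$h_t=\tfrac12\big(\|z_t-u\|^2-U^2\big)=\tfrac12\|z_t-c\|^2+\langle z_t-c,c-u\rangle .$$
Summation by parts gives
$$\sum_{t=a}^b\theta_t(h_t-h_{t+1})=\sum_{t=a}^b(\theta_t-\theta_{t-1})h_t-\theta_bh_{b+1}.$$

For a memory learner, the weights increase within $[\varepsilon\Lambda_0,\Lambda_\circ]$. By (I3), the sum on the right is at most
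$$\sum_t(\theta_t-\theta_{t-1})\Big(\frac{MR}{2\theta_t}+\sqrt{\frac{MR}{\theta_t}}\,U\Big)\le\frac{1+\ell}2MR+2\sqrt{MR\Lambda_\circ}\,U\lesssim\ell MR+\chi .$$

For the main learner, $h_a=0$ and the weights subsequently decrease. Since $-h_t\le\min\{U^2/2,\|z_t-c\|U\}$, (I3) shows that the sum is at most $2\chi$.

In both cases, Young's inequality and (A.1) give
$$-\theta_bh_{b+1}\le-\tfrac14\theta_b\|z_{b+1}-c\|^2+4\chi .$$

Also, $\sum_{t=a}^be_t/\Lambda_\circ\le2R/\varepsilon$. Summing Lemma 1 over all rounds therefore yields

$$\mathbb E\,\mathrm{Reg}_T(u)+\frac\Phi2+\frac{\bar S}4\lesssim C\ell^5\,\mathbb ER_T+\ell\,\mathbb E\sum_{\text{phases}}\chi.\tag{A.7}$$

**Memory Analysis.** We prove that

$$Q\lesssim\ell^2\Psi.\tag{A.8}$$

Fix a level $k$ that first becomes mature at a time $t_k\le T+1$. Set $s=1$ if $\Lambda_k\le\mu$, and $s=t_{k-1}$ otherwise. From time $s$ onward, all levels below $k$ are mature. For $t\ge s$, define
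$$\rho_t=\frac{\lambda_t}{8\Lambda_k}\mathbf 1\{t<t_k\},\qquad\omega_t=\exp\Big(-\sum_{r\ge t}\rho_r\Big),\qquad\alpha_t=\frac{18\bar e_t}{MW}.$$
If $\Lambda_k>\mu$, then $\lambda_{1:s-1}\le10\ell\Lambda_k+\Lambda_0$, so $\sum_{t\ge s}\rho_t\ge\ell$. In either case,

$$\omega_s\Lambda_k\le\mu,\qquad\sum_{t\ge s}\omega_{t+1}\rho_t\le2\sum_{t\ge s}(\omega_{t+1}-\omega_t)\le2.\tag{A.9}$$

Let $Y$ be given by (3.1) while $k$ is active, and let $Y=P_k$ while it is frozen.

*Active rounds.* With $\kappa=\Lambda_\circ/\Lambda_k\le\varepsilon$, we have
$$z_k-c=A/\Lambda_k+\kappa(z_\circ-c)-(1-\kappa)(c-u).$$
By (I3), $\Lambda_j\|z_k-c\|^2\le3Y+6\varepsilon KR+3P_j$. Step 1 and the inequality $\varepsilon K/M\le1/\varepsilon$ now give
$$\frac{6\bar e_t}{\theta_k}\le\frac{6\bar e_t}W\Big(\frac R\varepsilon+\frac{\Lambda_j\|z_k-c\|^2}M\Big)\le\alpha_t(Y+P_j)+\frac{42\bar e_tR}{\varepsilon W}.$$

*Frozen rounds.* Here $Y^+=Y$. By (2.2),
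$$\rho_tY\le\Delta_\circ+\gamma_t+2\rho_t\Lambda_k\|z_k-y_\circ\|^2,$$
and (A.2) bounds the last term by $\mathcal O(\rho_tKR/\varepsilon)$.

Together with Lemma 2, these estimates show that in every round $t\ge s$,

$$\mathbb E_tY^+\le e^{\alpha_t-\rho_t}Y+\beta_t,\tag{A.10}$$

where
$$\beta_t=4\Delta_\circ+2\gamma_t+\frac{42\bar e_tR}{\varepsilon W}+\mathbf 1\{j<k\}\,\alpha_tP_j+\mathbf 1\{j\ge k\}\,\mathcal O\Big(\frac{\rho_tKR}\varepsilon\Big).$$

We bound the sum of each part of $\beta_t$.

- The first three terms have expected sum $\mathcal O(\Psi)$, by (I1) and (I2).
- In the fourth, $P_j$ is constant during the phase, and $j$ is mature at the boundary that closes it. Replacing $\bar e_t$ by $e_t$ inside the expectation bounds the sum by $36Q/M$.
- If the last term is nonzero, then $k$ is immature and $R\le W/\Lambda_k$, so (A.6) applies.

Using (A.9) for the last term, we conclude that

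$$\mathbb E\sum_{t\ge s}\omega_{t+1}\beta_t\lesssim\Psi+Q/M.\tag{A.11}$$

*Boundaries.* At both ends of a phase in which $k$ is active,
$$\Lambda_\circ^2\|z_\circ-u\|^2/\Lambda_k\le2\varepsilon\Lambda_\circ\|z_\circ-c\|^2+2\varepsilon^2P_j .$$
Projection does not increase $P_k$. Young's inequality and $8\ell\varepsilon\le1$ therefore give

$$\begin{aligned}Y&\le(1+1/\ell)P_k+\varepsilon P_j&&\text{at the start of the phase},\\ P_k&\le(1+1/\ell)Y^++S+\varepsilon P_j&&\text{at its end}.\end{aligned}\tag{A.12}$$

There are at most $6\ell$ such conversions. From time $s$ onward, their additive terms have expected sum at most $\bar S+2\varepsilon Q$.

*Optional stopping.* Follow the successive values of $Y$ and $P_k$ from time $s$. Attach to them a multiplier that starts at $\omega_s$, is multiplied by $e^{\rho_t-\alpha_t}$ in round $t$, and is divided by $1+1/\ell$ at each conversion. After round $t$, this multiplier is at most $\omega_{t+1}\le1$.

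By (A.10) and (A.12), the weighted value minus the accumulated weighted additive terms is a supermartingale. Its initial value is $\mathcal O(\mu D^2)$, by (I2) and (A.9). At a boundary $\tau\ge t_k$, the multiplier is at least $\exp(-6-\sum_t\alpha_t)$.

To bound $\sum_t\alpha_t$, note that $e^{-x}\le1-x/2$ on $[0,1]$. Hence
$$\mathbb E\exp\Big(\sum_t\frac{\bar e_t/2-e_t}W\Big)\le1 .$$
By (I1) and Markov's inequality, $\sum_t\bar e_t/W\le10\ell$ with probability at least $1-e^{-\ell}$. On that event, $\sum_t\alpha_t\le1$. The complementary event contributes at most $e^{-\ell}\Lambda_kD^2\le\mu D^2$ to the expectation of $P_k(\tau)$.

Let $\tau$ be the $r$-th boundary, or $T+1$ if there is none. Optional stopping and (A.11) give
$$\mathbb E\big[P_k(\tau)\mathbf 1\{\tau\ge t_k\}\big]\lesssim\Psi+Q/M .$$
Summing over $k$ and $r\le2\ell+2$ yields $Q\lesssim\ell^2\Psi+Q/C$. For large $C$, this proves (A.8).

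**Scale Analysis.** If $R$ never changes, then $KR_T=K\Lambda_0D^2\le\mu D^2$. Otherwise, consider its last doubling. There are three cases.

- Step 4(b) caused it. Then $KR_T\le2S$.
- The test failed and $j+1$ is mature at that boundary. Then $KR_T\le2\Lambda_j\|z_{j+1}-z_j\|^2\le4(P_j+P_{j+1})$.
- The test failed and $j+1$ is immature. Then $R_T\lesssim\ell\hat B$, by (A.6).

Thus $K\,\mathbb ER_T\lesssim\Psi+Q\lesssim\ell^2\Psi$, that is,

$$C\ell^5\,\mathbb ER_T\lesssim\Psi/C.\tag{A.13}$$

**Regret Analysis.** If the level $j$ of a phase is mature at its start, then $\chi\le\varepsilon P_j$. Otherwise, let $k<j$ be the highest mature level at that time. Using (A.2), then $R\le W/\Lambda_k$, and finally (A.6) for level $k+1$, we get
$$\chi\le\sqrt{\frac{KW}{\Lambda_k}}\Big(\sqrt{\varepsilon P_k}+\sqrt{12\varepsilon KR}\Big)\lesssim\varepsilon P_k+\frac{KW}{\Lambda_k}\lesssim\varepsilon P_k+K\ell\hat B .$$
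Consequently, by (A.8),
$$\ell\,\mathbb E\sum_{\text{phases}}\chi\lesssim\ell\varepsilon Q+K\ell^3\,\mathbb E\hat B\lesssim\Psi/C .$$
Substituting this and (A.13) into (A.7) gives

$$\mathbb E\,\mathrm{Reg}_T(u)+\Phi/2+\bar S/4\lesssim\Psi/C.\tag{A.14}$$

It remains to bound $\Psi$. Its term $(\ell/\varepsilon)\mathbb ER_T$ is $\mathcal O(\Psi/C)$ by (A.13), and can be absorbed. Put $\Gamma=\sum_t\delta_t^2/(\mu+\lambda_{1:t})$. By (A.4) and $\mu\ge\ell K\Lambda_0$,
$$\frac{K\ell}\varepsilon\,\mathbb E\hat B\le\frac{W_0+12L\Phi}{\varepsilon\Lambda_0}+3C^3\ell^{11}\Gamma\le\mu D^2+\Phi+3C^3\ell^{11}\Gamma .$$
Hence $\Psi\lesssim\Phi+\bar S+\gamma_{1:T}+\mu D^2+C^3\ell^{11}\Gamma$. For large $C$, the terms $\Phi$ and $\bar S$ are absorbed by the left side of (A.14), leaving
$$\mathbb E\,\mathrm{Reg}_T(u)\le\gamma_{1:T}+\mu D^2+C^3\ell^{11}\sum_{t=1}^T\frac{\delta_t^2}{\mu+\lambda_{1:t}}.$$

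Finally, take $\mu=\mu'+\ell K\Lambda_0$ and optimize over $\mu'>0$. Since $\ell K\Lambda_0D^2=128C^3\ell^{11}(LD^2+GD)$, the theorem follows. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Let $\mathbb E_t$ also average over $f_t$, and replace $\Delta_i$ by its conditional mean. States, proposals and weights are determined before $f_t$ is drawn.

Lemma 1 and (A.5) hold for each realization of $f_t$, and they are linear in $\Delta_i$ and $\bar e_t$. They therefore survive averaging. Curvature is used only through the inequality $\Delta_i\ge\frac{\lambda_t}2\|y_i-u\|^2$, which holds for the averaged gap by strong convexity of $F_t$. The rest of Appendix A is unchanged.

In the expectation of (A.4), independence gives
$$\mathbb E\|\nabla f_t(u)-\nabla f_{t-1}(u)\|^2=\sigma_t^2+\sigma_{t-1}^2+\|\nabla F_t(u)-\nabla F_{t-1}(u)\|^2.\qquad\square$$

### B.2 Proof of Theorem 3

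Let $\tau=\lceil T^{3/4}\rceil$ and $a=\sqrt T/(200\tau)$. Feed the algorithm $g_t=a$ for $\tau$ rounds, and then $g_t=-4a$ for $\tau$ rounds. For any choice of $\lambda_t\in\{0,1\}$, these answers are consistent with the losses

$$f_t(x)=g_t(x-x_t)+\tfrac{\lambda_t}2(x-x_t)^2.\tag{B.1}$$

Since the algorithm is deterministic, each sequence constructed below can be fixed before play. Put $r_s(u)=\sum_{t\le s}g_t(x_t-u)$.

*Case 1: $r_s(u)\ge a\tau/4$ for $(s,u)=(\tau,-1)$ or $(s,u)=(2\tau,1)$.* Use linear losses through round $s$, and $\frac12(x-u)^2$ afterward. The regret against $u$ is at least $a\tau/4=\sqrt T/800$. Taking $\mu=\sqrt\tau$ gives $B_T=\mathcal O(T^{3/8})$.

*Case 2: otherwise.* The average of $1+x_t$ over the first block is below $1/4$. Since $r_\tau(1)\ge-2a\tau$, the average of $1-x_t$ over the second block is below $9/16$. So at least $7\tau/16$ plays lie in $[-1,-1/2]$, and at least as many lie in $[0,1]$.

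Split each of these intervals into $\lceil T^{1/8}\rceil$ equal parts. By the pigeonhole principle, there are points $u_-\le-1/2$ and $u_+\ge0$, and sets $I_\pm$ of $\lfloor T^{5/8}/8\rfloor$ rounds each, such that
$$|x_t-u_\pm|\le T^{-1/8}\qquad\text{for }t\in I_\pm .$$

For $t>2\tau$, feed independent uniform signs $g_t$. By Khintchine's inequality, for large $T$,
$$\mathbb E\max_\pm\sum_{t>2\tau}g_t(x_t-u_\pm)=\frac{u_+-u_-}2\,\mathbb E\Big|\sum_{t>2\tau}g_t\Big|\ge\frac14\sqrt{\frac{T-2\tau}2}\ge\frac{\sqrt T}8 .$$
Fix signs and a choice of $\pm$ that attain this bound. Use (B.1) with $\lambda_t=\mathbf 1\{t\in I_\pm\}$. Then, for large $T$,
$$\mathrm{Reg}_T(u_\pm)\ge\sqrt T/8-10a\tau-T^{3/8}\ge\sqrt T/20 .$$
Taking $\mu=T^{3/8}$ gives $B_T\lesssim\mu+\tau/\mu+T/|I_\pm|=\mathcal O(T^{3/8})$. $\square$

### B.3 Proof of Theorem 4

We hide a flat direction in the first half. We then use the tradeoff between regret at the origin and regret elsewhere that is familiar from Streeter and McMahan [2012].

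Let $v$ be uniform on the unit sphere, and let $\zeta=(\zeta_t)_{t>T/2}$ be signs with sum $Z$. Consider two sequences whose second half is $\zeta_t\langle v,x\rangle$. In the first half, the *curved* sequence uses $\frac12\|x\|^2$, and the *flat* sequence uses
$$\phi_v(x)=\tfrac12\|x\|^2-\tfrac12\big(|\langle v,x\rangle|-1/T\big)_+^2 .$$
This function is convex, nonnegative, $1$-smooth, and $1$-Lipschitz on $\mathcal X$. It satisfies $\phi_v(\pm v)\le1/T$.

On the curved sequence, the plays in the first half are independent of $v$. By Chebyshev's inequality, they all satisfy $|\langle v,x_t\rangle|\le1/T$, except with probability at most $T^3/d\le1/T$. Outside this exceptional event, the two runs coincide under the same internal randomness.

Let $w(\zeta)$ be the loss in the second half of the curved sequence, averaged over $v$ and the internal randomness. On the flat sequence, comparison with the better of $\pm v$ gives
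$$w(\zeta)\le H+2-|Z| .$$
For uniform $\zeta$ we have $\mathbb Ew(\zeta)=0$, so $w^*=\max_\zeta w(\zeta)$ is nonnegative. It follows that $w(\zeta)\le w^*-(|Z|-H-2)_+$. Averaging over $\zeta$ yields
$$w^*\ge\mathbb E(|Z|-H-2)_+\ge\sqrt T\,\Pr\big(Z\ge H+2+\sqrt T\big)\ge T^{1/2-o(1)} .$$
The last step is the de Moivre–Laplace tail estimate, since the threshold is $o(\sqrt{\log T})$ standard deviations.

On the curved sequence, the regret against the origin is at least the loss in the second half. Hence some fixed pair $(v,\zeta)$ gives expected regret at least $w^*$. This sequence has $\lambda_{1:t}\ge t/2$ for all $t$, so $B_T=\mathcal O(\log T)$. $\square$
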